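# A Short Proof of the Two-Period Equilibrium for Decentralized Energy Storages under Market Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yang and Zhang (2017) study energy storages that compete in quantities over two periods, with linear prices, quadratic costs and Gaussian forecasts. Their main result gives the equilibrium under private, public and targeted forecasts, and the best number of recipients for a targeted forecast. We replace their three derivations by one, which computes a single mean and a single covariance. The proof is self-contained and includes uniqueness among all square-integrable strategies.

The proof also gives exact payoffs. Two asymptotic payoff formulas of the original paper omit a variance term and are false as printed, so we prove corrected versions. The formula for the best number of recipients is unaffected, subject to rounding and to the number of storages available. When the public forecast is the only forecast, payoffs increase in its precision.

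## 1 Introduction

A storage earns the difference between the prices at which it sells and buys. A forecast of this difference is useful, but competitors who trade on similar forecasts narrow it. The value of a forecast therefore depends on who else has one.

He, Yang and Zhang (2017), henceforth HYZ, study this dependence in a Cournot model. Their two-period analysis answers two questions:

- How much does each storage trade when forecasts are private, public, or released to a selected group?
- How large should that group be to maximize the storages' total payoff?

HYZ label no statement as a theorem. We take their main result to be the answer to these questions: the equilibria in their Propositions 2, 4 and 5, with the payoff conclusions in Propositions 3–5.

HYZ treat the three regimes in turn. Each time they compute conditional expectations of the price shocks and of the rivals' trades, insert them in the first-order conditions, and match coefficients. For uniqueness they cite Radner (1962).

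Our proof uses the fact that the regimes differ only in two counts: the number $m$ of storages that trade on the price shock, and the number $\ell$ that trade on any one forecast error. When a storage's marginal profit is written in terms of the independent shocks, these counts give the two coefficients that matter. The equilibrium response then solves one scalar equation. We need no posterior formula, no estimate of a rival's forecast, no simultaneous equations and no outside equilibrium theorem.

We recover every equilibrium coefficient in those propositions, and also in the heterogeneous extension (their Proposition 7). The payoff limits in their Propositions 3 and 4 cannot be proved as printed, and we correct them. We do not treat their single-storage benchmark or their multi-period approximation (Propositions 1 and 6).

Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the main result, Section 5 applies it to information policies, and Section 6 allows heterogeneous storages. Section 7 concludes. All proofs are in the Appendix.

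## 2 Literature Review

The model and the equilibrium formulas for the separate regimes are due to HYZ. Information sharing in Cournot markets was studied by Gal-Or (1985) and Li (1985). Myatt and Wallace (2015) interpolate between private and public signals through their correlation, and Eschenbaum (2026) models batteries grouped by a common provider's signal. Our count $\ell$ plays a similar role. Targeted release appears in Zhou and Chen (2016), and Smolin and Yamashita (2022) study its optimality in linear-quadratic games.

Our tools come from the theory of quadratic teams and games that began with Radner (1962). The closest methodological work is that of Bergemann and Morris (2013) and Miyashita and Ui (2025), who express equilibrium conditions through means and covariances. Our uniqueness step is the monotonicity argument of Rosen (1965), which Ui (2016) extended to Bayesian games. The link between payoffs and second moments of actions is also standard; see Ui and Yoshizawa (2015). Lambert, Martini and Ostrovsky (2018) solve much more general quadratic games in closed form.

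Applied to HYZ's model, these general methods leave a linear system to be assembled and solved. Our contribution is to arrange the calculation so that one scalar equation, obtained by counting, covers all three regimes. We invoke none of the results above. Beyond basic properties of conditional expectation, we use only that uncorrelated jointly Gaussian vectors are independent.

## 3 Model

**Market structure.** There are $n$ storages and two periods. Storage $i$ sells $d_i\in\mathbb R$ in the first period and $-d_i$ in the second; a negative sale is a purchase. With $D=\sum_i d_i$, the prices are

$$
P^{[1]}=\beta^{[1]}-\gamma^{[1]}D+\eta,\qquad
P^{[2]}=\beta^{[2]}+\gamma^{[2]}D+\delta\eta+\nu .
$$

Here $\gamma^{[t]}>0$, $|\delta|<1$, $\eta\sim N(0,\alpha^{-1})$ and $\nu\sim N(0,\zeta^{-1})$. HYZ write $\eta^{[1]}$ and $\epsilon_1$ for $\eta$ and $\nu$.

**Storage model.** Trading in period $t$ costs $\varepsilon^{[t]}d_i^2$, with $\varepsilon^{[t]}\ge0$. In the notation of Table 1, the price spread and the payoffs are

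$$
S=P^{[1]}-P^{[2]}=b+(1-\delta)\eta-\nu-\gamma D,\qquad
\pi_i=Sd_i-\varepsilon d_i^2. \tag{1}
$$

**Information structure and sequence of events.** Each storage observes its information $X_i$, all storages choose their quantities simultaneously, and prices are then realized.

In the *regime* $(m,\ell,p)$, a set $J$ of $m$ storages is informed and is divided into groups of size $\ell$. Storage $i\in J$ observes $x_i=\eta+\xi_i$, where $\xi_i\sim N(0,p^{-1})$ is the same error for all members of its group. The other storages observe nothing. The shocks $\eta$, $\nu$ and the errors of the different groups are mutually independent. All precisions are positive and finite.

HYZ's private forecasts are the regime $(n,1,\rho)$. Their public forecast is $(n,n,\sigma)$, and their targeted release is $(m,m,\sigma)$. When there is only one group, we call its forecast $x_0$.

*Table 1: Notation.*

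| Symbol | Meaning |
|---|---|
| $b=\beta^{[1]}-\beta^{[2]}$ | Expected spread without trading |
| $\gamma=\gamma^{[1]}+\gamma^{[2]}$ | Total price impact |
| $\varepsilon=\varepsilon^{[1]}+\varepsilon^{[2]}$ | Total cost coefficient |
| $k_j=2\varepsilon+(j+1)\gamma$ | Cournot denominator for $j$ storages, so $k_j=k_0+j\gamma$ |
| $M_i=S-k_0d_i$ | Marginal profit of storage $i$ |

## 4 Model Analysis

### 4.1 Decentralized Two-Period Model

**Equilibrium concept.** A strategy is any square-integrable function $d_i$ of $X_i$. A profile is a Bayesian-Nash equilibrium if each $d_i$ almost surely maximizes $\mathbb E[\pi_i\mid X_i]$ given the other strategies. We assume neither linearity nor symmetry, and we identify strategies that agree almost surely.

**Lemma 1.** *For any information $X_1,\dots,X_n$, a profile is an equilibrium if and only if*

$$
\mathbb E[M_i\mid X_i]=0\quad\text{for every } i. \tag{2}
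$$

*There is at most one equilibrium, and in it $\mathbb E[\pi_i]=(\varepsilon+\gamma)\,\mathbb E[d_i^2]$.*

**Proposition 1 (main result).** *In the regime $(m,\ell,p)$, the unique equilibrium is $d_i=A+Rx_i$ for $i\in J$ and $d_i=A$ for $i\notin J$, where*

$$
A=\frac{b}{k_n},\qquad R=\frac{(1-\delta)\,p}{p\,k_m+\alpha\,k_\ell}. \tag{3}
$$

*The expected payoff is $(\varepsilon+\gamma)A^2$ for $i\notin J$, and for $i\in J$ it is*

$$
\mathbb E[\pi_i]=(\varepsilon+\gamma)\left[A^2+R^2\left(\frac1\alpha+\frac1p\right)\right]. \tag{4}
$$

The subscripts in (3) explain the proof. If $j$ storages each sell one more unit, the marginal profit of each of them falls by $k_j$. The base quantity is traded by $n$ storages, the price shock by $m$, and a given forecast error by $\ell$.

### 4.2 Private Forecasts

**Proposition 2.** *With private forecasts of precision $\rho$, the unique equilibrium is $d_i=A+Cx_i$, where*

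$$
A=\frac{b}{2\varepsilon+(n+1)\gamma},\qquad
C=\frac{(1-\delta)\rho}{(n-1)\gamma\rho+2(\varepsilon+\gamma)(\alpha+\rho)}.
$$

*With the other parameters fixed,*

$$
\lim_{n\to\infty}n^2\,\mathbb E[\pi_i]
=\frac{\varepsilon+\gamma}{\gamma^2}\left[b^2+(1-\delta)^2\left(\frac1\alpha+\frac1\rho\right)\right]. \tag{5}
$$

These are the coefficients of HYZ's Proposition 2. Their Proposition 3 has $1/\rho$ where (5) has $1/\alpha+1/\rho$. Their proof evaluates $\mathbb E[x_i^2]$ as $1/\rho$, which omits the variance of $\eta$ from $x_i=\eta+\xi_i$. For example, when $b=0$ and $\alpha=\rho$, the true limit is twice the printed one.

Both conclusions that HYZ draw from the formula remain valid. Payoffs decay as $n^{-2}$, and the limit (5) decreases in $\rho$, which is their *competition effect*.

## 5 Operational Policy Analysis

Throughout this section $A=b/k_n$, and

$$
v(\sigma)=\frac{\sigma}{\alpha(\alpha+\sigma)}=\frac1\alpha-\frac1{\alpha+\sigma}.
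$$

### 5.1 Public Forecast Provision

**Proposition 3.** *If every storage observes only a public forecast $x_0$ of precision $\sigma$, the unique equilibrium is $d_i=A+Bx_0$, with*

$$
B=\frac{(1-\delta)\sigma/(\alpha+\sigma)}{2\varepsilon+(n+1)\gamma},\qquad
\mathbb E[\pi_i]=\frac{\varepsilon+\gamma}{k_n^2}\left[b^2+(1-\delta)^2v(\sigma)\right]. \tag{6}
$$

*In particular, $n^2\,\mathbb E[\pi_i]\to(\varepsilon+\gamma)\gamma^{-2}[b^2+(1-\delta)^2v(\sigma)]$ as $n\to\infty$.*

This is the equilibrium of HYZ's Proposition 4. Their payoff has $\sigma/(\alpha+\sigma)^2$ in place of $v(\sigma)$, because of the same omitted variance. Here the correction changes a conclusion. The printed expression peaks at $\sigma=\alpha$, whereas the true payoff (6) is strictly increasing in $\sigma$ for every $n$.

### 5.2 Information Sharing

**Proposition 4.** *If every storage observes all $n$ private forecasts, the unique equilibrium and its payoff are those of Proposition 3 with $x_0=\frac1n\sum_jx_j$ and $\sigma=n\rho$. With the other parameters fixed and $n$ sufficiently large, every storage has a strictly lower expected payoff than without sharing.*

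HYZ's advice against sharing in large markets therefore stands. However, sharing multiplies the forecast term of the payoff by a factor that tends to $\rho/(\alpha+\rho)$, rather than by a factor of order $1/n$.

### 5.3 Targeted Information Release

**Proposition 5.** *Suppose that $m$ storages observe only a common forecast $x_0$ of precision $\sigma$, and the rest observe nothing. In the unique equilibrium the recipients trade $A+Bx_0$ and the rest trade $A$, where*

$$
B=\frac{(1-\delta)\sigma/(\alpha+\sigma)}{2\varepsilon+(m+1)\gamma}.
$$

*The aggregate payoff is*

$$
\sum_i\mathbb E[\pi_i]=(\varepsilon+\gamma)\left[nA^2+(1-\delta)^2v(\sigma)\,\frac{m}{k_m^2}\right]. \tag{7}
$$

*As a function of real $m>0$, it increases strictly up to*

$$
m^*=1+\frac{2\varepsilon}{\gamma}
$$

*and decreases strictly afterwards. The best number of recipients is therefore $n$ if $m^*\ge n$, and otherwise $\lfloor m^*\rfloor$ or $\lceil m^*\rceil$.*

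This is HYZ's Proposition 5, with the constraint $m\in\{1,\dots,n\}$ made explicit. The variance correction does not move $m^*$, because it only changes a positive factor that is independent of $m$.

## 6 Model Generalization: Heterogeneous Storages

Now let storage $i$ have total cost coefficient $\varepsilon_i\ge0$. It observes both a public forecast $x_0=\eta+\xi_0$ of precision $\sigma$ and a private forecast $x_i=\eta+\xi_i$ of precision $\rho_i$. The variables $\eta,\nu,\xi_0,\dots,\xi_n$ are independent centered Gaussians. Put

$$
\kappa_i=2\varepsilon_i+\gamma,\qquad
r_i=\kappa_i+(\kappa_i+\gamma)\frac{\alpha+\sigma}{\rho_i},\qquad
q_i(w)=\frac{1/w_i}{1+\gamma\sum_j1/w_j},
$$

where $w$ is any vector with positive entries.

**Proposition 6.** *In this two-period model the unique equilibrium is $d_i=A_i+B_ix_0+C_ix_i$, where*

$$
A_i=b\,q_i(\kappa),\qquad
B_i=\frac{(1-\delta)\sigma}{\alpha+\sigma}\,[q_i(\kappa)-q_i(r)],\qquad
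C_i=(1-\delta)\,q_i(r).
$$

These are the coefficients of HYZ's Proposition 7 in shorter form. In the response to a private forecast, noise acts like an extra trading cost that raises $\kappa_i$ to $r_i$.

## 7 Conclusion

In the two-period Gaussian model, a linear profile is an equilibrium as soon as each storage's marginal profit has mean zero and is uncorrelated with its forecasts. Counting the storages that trade on each shock settles these conditions for private, public and targeted forecasts together.

The exact payoffs confirm HYZ's competition effect, their advice against sharing in large markets, and their best number of recipients. They do not support limiting the precision of a public forecast when it is the only forecast. Capacity limits would turn (2) into inequalities and would need a different argument.

## Appendix. Proofs.

**Proof of Lemma 1.** By (1), adding $h$ to $d_i$ changes $\pi_i$ by $hM_i-(\varepsilon+\gamma)h^2$. Given $X_i$, the expected change is nonpositive for every real $h$ exactly when $\mathbb E[M_i\mid X_i]=0$. The payoff formula follows from (2) and the identity $\pi_i=M_id_i+(\varepsilon+\gamma)d_i^2$.

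Suppose two equilibria differ by $(h_1,\dots,h_n)$, and put $H=\sum_ih_i$. Subtracting their conditions (2) gives $\mathbb E[k_0h_i+\gamma H\mid X_i]=0$. Multiply by $h_i$, take expectations and sum over $i$:

$$
k_0\sum_i\mathbb E[h_i^2]+\gamma\,\mathbb E[H^2]=0.
$$

Since $k_0,\gamma>0$, every $h_i$ vanishes. $\square$

**Proof of Proposition 1.** Under the stated profile, $M_i=b+(1-\delta)\eta-\nu-\gamma D-k_0d_i$ is an affine function of the independent Gaussian shocks. Its mean is $b-k_nA=0$, which is (2) for an uninformed storage.

For $i\in J$, the shock $\eta$ enters $m$ trades and the error $\xi_i$ enters $\ell$ trades, including $d_i$ in both cases. Their coefficients in $M_i$ are therefore $1-\delta-k_mR$ and $-k_\ell R$. No other shock enters $x_i=\eta+\xi_i$, so by the choice of $R$,

$$
\operatorname{Cov}(M_i,x_i)=\frac{1-\delta-k_mR}{\alpha}-\frac{k_\ell R}{p}=0.
$$

Thus $M_i$ is independent of $x_i$, and (2) holds. Lemma 1 gives uniqueness and the payoffs, since $\mathbb E[x_i]=0$ and $\mathbb E[x_i^2]=1/\alpha+1/p$. $\square$

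**Proof of Proposition 2.** Take $(m,\ell,p)=(n,1,\rho)$ in Proposition 1, and note that $k_1=2(\varepsilon+\gamma)$ and $k_n=k_1+(n-1)\gamma$. Since $nA\to b/\gamma$ and $nC\to(1-\delta)/\gamma$, formula (4) gives (5). $\square$

**Proof of Propositions 3 and 5.** Take $\ell=m$ and $p=\sigma$ in Proposition 1. Then

$$
R=\frac{(1-\delta)\sigma}{(\alpha+\sigma)k_m},\qquad
R^2\left(\frac1\alpha+\frac1\sigma\right)=\frac{(1-\delta)^2v(\sigma)}{k_m^2}.
$$

The case $m=n$ gives (6), and the limit follows from $k_n/n\to\gamma$. For general $m$, summing the payoffs gives (7). Finally, $k_m=\gamma(m+m^*)$, so

$$
\frac{k_m^2}{m}=\gamma^2\left(m+2m^*+\frac{(m^*)^2}{m}\right).
$$

This decreases strictly on $(0,m^*]$ and increases strictly on $[m^*,\infty)$. $\square$

**Proof of Proposition 4.** The average $x_0$ is a forecast of precision $n\rho$. Under the profile of Proposition 3, $M_i$ has mean zero and is uncorrelated with $x_0$. By symmetry, the covariances $\operatorname{Cov}(M_i,x_j)$ for $j=1,\dots,n$ are equal. Their average is $\operatorname{Cov}(M_i,x_0)=0$, so they all vanish. Hence $M_i$ is independent of $(x_1,\dots,x_n)$, and Lemma 1 applies.

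Since $v(n\rho)\to1/\alpha$, the limit of $n^2\,\mathbb E[\pi_i]$ is (5) with $1/\alpha$ in place of $1/\alpha+1/\rho$. This is strictly smaller because $\delta\ne1$. $\square$

**Proof of Proposition 6.** Lemma 1 holds, with the same proof, when $\varepsilon_i$ and $\kappa_i$ replace $\varepsilon$ and $k_0$ for storage $i$. Thus $M_i=S-\kappa_id_i$. The definition of $q_i$ gives

$$
1-\gamma\sum_jq_j(w)=w_i\,q_i(w)\quad\text{for every } i. \tag{8}
$$

Put $\mu=\sigma x_0/(\alpha+\sigma)$ and $e=\eta-\mu=(\alpha\eta-\sigma\xi_0)/(\alpha+\sigma)$. Then $e$ has variance $1/(\alpha+\sigma)$ and is uncorrelated with $x_0$, so $x_0,e,\nu,\xi_1,\dots,\xi_n$ are independent. The stated profile is

$$
d_i=q_i(\kappa)\,[b+(1-\delta)\mu]+C_i(e+\xi_i).
$$

Using (8) with $w=\kappa$ and with $w=r$, we obtain

$$
M_i=(r_i-\kappa_i)C_i\,e-(\kappa_i+\gamma)C_i\,\xi_i-\gamma\sum_{j\ne i}C_j\xi_j-\nu .
$$

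This has mean zero and is uncorrelated with $x_0$. Its covariance with $x_i=\mu+e+\xi_i$ is

$$
C_i\left[\frac{r_i-\kappa_i}{\alpha+\sigma}-\frac{\kappa_i+\gamma}{\rho_i}\right]=0.
$$

So $M_i$ is independent of $(x_0,x_i)$, and (2) holds. $\square$

**Agreement with HYZ's heterogeneous coefficients.** Their $A_i$ is $b\,q_i(\kappa)$ as written. In our notation their $C_i$ reads

$$
\frac{1-\delta}{r_i}\left(1-\frac{\gamma\sum_j1/r_j}{1+\gamma\sum_j1/r_j}\right)=(1-\delta)\,q_i(r).
$$

Their $B_i$ is the solution of the system

$$
\kappa_iB_i+\gamma\sum_jB_j=\frac{\sigma}{\alpha+\sigma+\rho_i}\Bigl(1-\delta-\gamma\sum_{j\ne i}C_j\Bigr),\qquad i=1,\dots,n.
$$

For the coefficients of Proposition 6, identity (8) shows that both sides equal $\sigma(\kappa_i+\gamma)C_i/\rho_i$.
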